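# A Short Proof of the Model Averaging Limit Theorems for Partially Linear Single-index Models with Regular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Thurston, Hauser and Liang (2013) based model averaging for partially linear single-index models on an expansion of the submodel profile least squares estimators under local misspecification. We give a short, self-contained proof of this expansion, including consistency, over their whole range of bandwidths. Examples show that their printed conditions do not suffice, and we add three: an index density bounded above and away from zero on an interval, smooth conditional means given the index, and identifiability on a compact parameter set. The kernel is nonnegative and Lipschitz. The proof differentiates the smoother only once and treats all submodels through one quadratic approximation. The limit theorems for focus parameters and model average estimators follow in a few lines.

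**Keywords**

Profile least squares; Local linear smoother; Local misspecification; Morrey's inequality; Focused information criterion (FIC); Frequentist model averaging (FMA)

## 1 Introduction

A partially linear single-index model (PLSIM) adds a linear term to an unknown function of one linear combination of covariates. Ichimura (1993) established root-$n$ normality of semiparametric least squares for single-index models; Carroll et al. (1997) studied the partially linear extension; Liang et al. (2010) treated its profile least squares estimator. Yu et al. (2013) placed that estimator in the local misspecification framework of Hjort and Claeskens (2003). Their Theorem 1 expands the estimator in each submodel, and their results on FIC and FMA are consequences of it.

Their proof applies Taylor's formula to the profile score and refers to the arguments of Liang et al. (2010) for the decisive step. To complete that route one needs consistency, and uniform control of the estimated link and its first two derivatives in the parameter. Härdle et al. (1993) and Delecroix et al. (2006) instead expanded the criterion of a single-index model, the latter with the help of $U$-process inequalities.

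We also expand the criterion, writing it with a smoother matrix as Speckman (1988) did for partially linear models. An exact identity then reduces the problem to entrywise bounds on this matrix and its first derivative. Morrey's inequality, a familiar tool for bounding random fields, makes the resulting moment bounds uniform. We need no Hessian, no convergence rate for a derivative of the estimated link, no truncation of the errors and no $U$-process theory. One term requires splitting the index covariates into their conditional mean and a centered remainder. The same splitting appears, for a likelihood score at the true index, in Xu et al. (2026, Section 4.1).

We obtain the full conclusion of the theorem, but not under the printed hypotheses alone, because under those it is false. We add a two-sided bound on the index density, smoothness of conditional means, and identifiability on a compact parameter set. Wang et al. (2010, C1, C2 and C6) use conditions of the same kinds for a related estimator. We also correct the printed kernel condition and take the kernel to be nonnegative.

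Section 2 describes the estimator and states the main theorem. Section 3 gives its consequences for FIC and FMA. Section 4 shows that none of the three added conditions can simply be deleted, and Section 5 discusses the scope of the result. The conditions and proofs are in the Appendix.

## 2 Model Framework and Estimation

Let $(Z_i,X_i,\varepsilon_i)$ be independent copies of $(Z,X,\varepsilon)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$, where $\varepsilon$ is independent of $(Z,X)$ and has mean zero and variance $\sigma^2$. The responses are

$$Y_i=\eta(Z_i^T\alpha_n)+X_i^T\beta_n+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The parameter $\zeta=(\alpha^T,\beta^T)^T$ ranges over a compact subset $\Theta$ of $\{\|\alpha\|=1,\ \alpha_1>0\}\times\mathbb R^q$. Its *certain* coordinates belong to every submodel, while its *uncertain* coordinates may be set to zero. Local misspecification means that the true parameter is

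$$\zeta_n=\zeta_*+\delta/\sqrt n+o(n^{-1/2}),$$

where $\zeta_*$ vanishes on the uncertain coordinates and $\delta$ vanishes on the certain ones. The remainder allows for the normalization $\|\alpha_n\|=1$. We suppose that $\Theta$ contains a relative neighborhood of $\zeta_*$.

Given a kernel $K$ and a bandwidth $h$, let $\hat\eta(u,\zeta)$ be the intercept $a_0$ obtained by minimizing

$$\sum_j\{Y_j-X_j^T\beta-a_0-a_1(Z_j^T\alpha-u)\}^2K\{(Z_j^T\alpha-u)/h\} \tag{2.2}$$

over $(a_0,a_1)$. The profile criterion is

$$Q(\zeta)=\sum_i\{Y_i-X_i^T\beta-\hat\eta(Z_i^T\alpha,\zeta)\}^2. \tag{2.3}$$

Let $\Pi=\Pi_s$ be the zero-one matrix that selects the coordinates of submodel $s$. The criterion of that submodel is the restriction of $Q$ to the range of $\Pi^T$. Its estimator $\hat\zeta_s$ is therefore any minimizer of $Q(\Pi^T\zeta_s)$ subject to $\Pi^T\zeta_s\in\Theta$.

Put

$$\Lambda=Z^T\alpha_*,\qquad V=\begin{pmatrix}\eta'(\Lambda)Z\\X\end{pmatrix},\qquad W=V-E(V\mid\Lambda),$$

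$$\Omega=E(WW^T),\qquad G_n=n^{-1/2}\sum_iW_i\varepsilon_i.$$

The unit vector $\nu=(\alpha_*^T,0)^T$ satisfies $\nu^TW=0$, so $\Omega$ is singular. A superscript "$-$" denotes the Moore–Penrose inverse.

**Theorem 1.** *Assume local misspecification and conditions (C1)–(C7) of the Appendix, which include the density bound, smooth conditional means and identifiability. Then, for every submodel,*

$$\sqrt n(\hat\zeta_s-\Pi\zeta_*)=(\Pi\Omega\Pi^T)^-\Pi G_n+(\Pi\Omega\Pi^T)^-\Pi\Omega\delta+o_p(1).$$

*These vectors converge in distribution, jointly over $s$, to $(\Pi\Omega\Pi^T)^-\Pi(G+\Omega\delta)$, where $G\sim N(0,\sigma^2\Omega)$.*

The proof shows that, in the coordinate $t=\sqrt n(\zeta-\zeta_*)$, the criterion is approximately a constant plus the squared $\Omega$-distance from $t$ to

$$\Delta_n=\Omega^-G_n+\delta.$$

Each submodel estimator is then asymptotically a projection of $\Delta_n$.

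## 3 Focused Information Criterion and Frequentist Model Averaging

### 3.1 Focused Information Criterion

Let the focus $\mu(\zeta)$ be differentiable at $\zeta_*$, with gradient $\mu_\zeta$. Write $\mu_0=\mu(\zeta_n)$, $\hat\mu_s=\mu(\Pi_s^T\hat\zeta_s)$ and $R_s=\Pi_s^T(\Pi_s\Omega\Pi_s^T)^-\Pi_s$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sqrt n(\hat\mu_s-\mu_0)=\mu_\zeta^TR_sG_n+\mu_\zeta^T(R_s\Omega-I)\delta+o_p(1)\ \xrightarrow{d}\ \mu_\zeta^TR_sG+\mu_\zeta^T(R_s\Omega-I)\delta.$$

The FIC of Yu et al. (2013) estimates the mean square of this limit.

### 3.2 Frequentist Model Average

Let $\hat\mu=\sum_sw(s)\hat\mu_s$. Let $\hat\delta$ be $\sqrt n$ times the full-model estimator, with its certain coordinates replaced by zeros.

**Theorem 3.** *Under the assumptions of Theorem 1, for any random weights that are bounded in probability and sum to one,*

$$\sqrt n(\hat\mu-\mu_0)=\mu_\zeta^T\Omega^-G_n+\mu_\zeta^T\Big\{\sum_sw(s)R_s\Omega\,\hat\delta-\hat\delta\Big\}+o_p(1).$$

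No continuity of the weights is required.

## 4 Examples

The following examples are not used in the proofs. Each satisfies conditions (i)–(vi) of Yu et al. (2013), with normal errors and with the kernel condition read as in Section A.1.

**Example 1 (sparse windows).** Take independent standard normal covariates and $\eta=\sin$. The gap between the two largest $\Lambda_i$ has order $(\log n)^{-1/2}$, whereas $h+n^{-1/2}\max_i\|Z_i\|$ is polynomially small. Fix any $C$. With probability tending to one, the extreme observation is alone in its window for all $\|\alpha-\alpha_*\|\le C/\sqrt n$. Formula (2.3) of Yu et al. then reads $0/0$ throughout the region where the estimator is claimed to lie. Liang et al. (2010) mention trimming or a ridge as remedies for small denominators. We keep the estimator unchanged and assume (C5).

**Example 2 (a rough conditional mean).** Take $p=q=1$, $Z$ uniform on $[0,1]$, $\eta(u)=u^2$, a smooth symmetric $K$ and $h=n^{-1/7}$. Let $X=\psi(Z)+e$, where $\psi$ is continuous and $e$ is an independent random sign.

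In the notation of Section A.2, an interior minimizer satisfies

$$\hat\beta-\beta_n=(AX)^T(A\varepsilon+b)/\|AX\|^2.$$

The denominator is $O_p(n)$. By conditional variances and the kernel-sum approximation in the proof of Lemma 1, the numerator is $nL_h(\psi)+O_p(\sqrt n)$. Here

$$L_h(\psi)=\int_0^1(A_h\psi)(A_h\eta)=\int_0^1\psi\,A_h^*A_h\eta,$$

$A_h$ is the population version of $A$, and $A_h^*$ is its adjoint.

The function $A_h\eta$ is a nonzero constant on $[h,1-h]$, so $A_h^*A_h\eta$ vanishes on $[2h,1-2h]$. By scaling, it equals $h^2\chi(u/h)$ near $0$ and $h^2\chi\{(1-u)/h\}$ near $1$, for a fixed function $\chi$. This function is nonzero because $L_h(\eta)>0$. Thus the norm of $\sqrt nL_h$ on $C[0,1]$ is a positive multiple of $\sqrt nh^3$, which tends to infinity. By the uniform boundedness principle, $\sqrt nL_h(\psi)$ is unbounded for some continuous $\psi$. For that $\psi$, $\sqrt n(\hat\beta-\beta_n)$ is not tight, although (C5) and (C7) hold.

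**Example 3 (no identification).** If $X\equiv0$, then $Q$ does not depend on $\beta$. Identification can also fail globally, and quadratic links are a known source of such failures (Lin and Kulasekera, 2007). Let $Z$ be uniform on the unit sphere in $\mathbb R^3$, $\eta(u)=u^2$ and $X=Z_1Z_2$. The parameters $((2,1,0)/\sqrt5,\,0)$ and $((2,-1,0)/\sqrt5,\,8/5)$ give the same distribution, so no estimator is consistent at both.

The added conditions are compatible with one another. They all hold for this last $Z$ and $\eta$ if $X$ is instead independent of $Z$ with nonsingular covariance. Every index is then uniform on $[-1,1]$, and the conditional means are polynomials.

## 5 Discussion

The proof covers the untrimmed minimizer over $\Theta$ and every bandwidth allowed by Yu et al. (2013). It uses only three moments of the error and no smoothness of the index density.

Its main limitation is (C5), which excludes Gaussian designs and index densities that vanish at the ends of their support. Example 1 shows that some restriction on the design, or some amendment of the estimator, is needed. We do not claim that (C5) is the weakest such restriction, and we prove nothing about amended estimators for those designs.

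## Appendix: Proofs of Theorems

### A.1 Assumptions

Let $\mathcal A$ be the set of $\alpha$ occurring in $\Theta$. Put $Y_*=\eta(\Lambda)+X^T\beta_*+\varepsilon$ and $\xi=(Y_*,Z^T,X^T)^T$.

- **(C1)** $\eta$ is three times continuously differentiable.
- **(C2)** $E|\varepsilon|^3<\infty$ and $E\|X\|^2<\infty$.
- **(C3)** $K$ is a Lipschitz probability density with mean zero that vanishes outside $(-1,1)$.
- **(C4)** $nh^3/\log^2n\to\infty$ and $nh^8\to0$.
- **(C5)** For $\alpha\in\mathcal A$, the support of $Z^T\alpha$ is an interval $I_\alpha$, on which it has a density bounded above and away from zero, uniformly in $\alpha$.
- **(C6)** $E(\xi\mid Z^T\alpha=u)$ has a version $g(\alpha,u)$ that is continuous on $\mathcal A\times\mathbb R$ and has uniformly bounded first and second derivatives in $u$.
- **(C7)** The null space of $\Omega$ is spanned by $\nu$, and $E\operatorname{Var}(Y_*-X^T\beta\mid Z^T\alpha)>\sigma^2$ for $\zeta\in\Theta\setminus\{\zeta_*\}$.

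Conditions (C5)–(C7) are the additions. Given these, (C1), (C2) and (C4) follow from the printed conditions. In particular, the printed bandwidth condition makes $nh^3$ grow like a positive power of $n$ or faster.

The printed kernel condition includes $\int u^2K(u)\,du=0$, which we treat as a misprint. It is absent from Liang et al. (2010), it cancels the leading term of the local linear denominator, and it excludes the Epanechnikov kernel that Yu et al. use. We take $K\ge0$, so that (2.2) is a least squares problem. The Epanechnikov kernel satisfies (C3).

### A.2 Proof of Theorem 1

The symbol $\lesssim$ means "at most a constant times", with the constant depending only on the model and the kernel. Absolute values and inequalities of matrices are entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Since $\mathcal A$ contains a basis of $\mathbb R^p$, (C5) implies that $Z$ is bounded. Let $\mathcal B_r$ be the closed Euclidean ball of radius $r$ about $\alpha_*$. Rescaling $\alpha$ by a factor near one preserves (C5) and (C6), so we may enlarge $\mathcal A$ to contain a small ball $\mathcal B_{r_0}$. Write

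$$\operatorname{osc}_rf=\sup_{\alpha\in\mathcal B_r}\|f(\alpha)-f(\alpha_*)\|.$$

#### The smoother

Put $U_i=Z_i^T\alpha$ and $d_{ij}=(U_j-U_i)/h$, and define

$$P_{ij}=\frac{1\{|d_{ij}|\le1\}}{nh},\qquad M_i=\frac1{nh}\sum_jK(d_{ij})\binom1{d_{ij}}\binom1{d_{ij}}^{T},\qquad S_{ij}=\frac{K(d_{ij})}{nh}\,(1,0)M_i^{-1}\binom1{d_{ij}}.$$

Then $S$ is the local linear smoother matrix, and it reproduces affine functions of $U$. Set

$$A=I-S,\qquad B=A^TA-I,\qquad b=A\eta(U),$$

where $\eta(U)$ has entries $\eta(U_i)$. All these objects depend on the data only through $U$. Let $\mathcal E_\alpha$ be the event that $\sum_jP_{ij}\le C_0$ and $\lambda_{\min}(M_i)\ge1/C_0$ for all $i$, and let $\mathcal E=\bigcap_{\alpha\in\mathcal A}\mathcal E_\alpha$.

**Lemma 1.** *For a large enough constant $C_0$, $\Pr(\mathcal E)\to1$. Moreover,*

$$\sup_{\alpha\in\mathcal A}\max_i\Big\|\sum_jS_{ij}\xi_j-g(\alpha,U_i)\Big\|=o_p(1).$$

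*Proof.* Let $\psi$ be a square-integrable function of one observation. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$\sup_{\text{half-spaces }\mathcal H}\Big|\sum_j\big[\psi_j1\{Z_j\in\mathcal H\}-E\psi1\{Z\in\mathcal H\}\big]\Big|=O_p(\sqrt n).$$

Let $\varphi(x)$ be $1\{|x|\le1\}$ or $x^\ell K(x)$ with $\ell=0,1,2$. Each is a finite signed mixture of indicators of half-lines, a device going back to Nadaraya (1965). Hence $(nh)^{-1}\sum_j\psi_j\varphi\{(U_j-u)/h\}$ differs from its mean by $O_p(n^{-1/2}h^{-1})=o_p(1)$, uniformly in $(\alpha,u)$.

It remains to examine the means for $u\in I_\alpha$ and then set $u=U_i$. The mean normalized count is bounded by (C5). For small $h$, $I_\alpha$ contains $[u-h,u]$ or $[u,u+h]$, and $K$ has mass on both sides of zero. Thus the mean moment matrix $\bar M$ has eigenvalues bounded away from zero. Finally, with $x=(Z^T\alpha-u)/h$, (C6) gives

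$$E\{h^{-1}K(x)(1,x)^T\xi^T\}=\bar M(1,0)^Tg(\alpha,u)^T+O(h).$$

Multiplication by $(1,0)\bar M^{-1}$ proves the last assertion. ∎

Now let $U$ move with velocity $v\in\mathbb R^n$, and denote the resulting derivative by a dot. For each $\alpha$ these derivatives exist almost surely on $\mathcal E_\alpha$, because $K$ is differentiable almost everywhere and $d_{ij}$ has a density for $i\ne j$. Define

$$\Gamma_{ij}=P_{ij}|v_j-v_i|/h,\qquad D_{ij}=\Gamma_{ij}+P_{ij}\sum_\ell\Gamma_{i\ell}.$$

**Lemma 2.** *On $\mathcal E_\alpha$, the matrices $P$, $S$ and $A$ have bounded operator norms, and*

$$|S|\lesssim P,\qquad|\dot S|\lesssim D,\qquad|b_i|\lesssim h^2,\qquad|\dot b_i|\lesssim h^2\Big(|v_i|+\sum_jD_{ij}\Big).$$

*Proof.* The bounds on $S$ and $\dot S$ follow from the formula for $S_{ij}$, since $M_i^{-1}$ is bounded and $\|\dot M_i\|\lesssim\sum_\ell\Gamma_{i\ell}$. The operator norms are bounded because $P$ is symmetric with bounded row sums.

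As $S$ reproduces affine functions, $b_i=-\sum_jS_{ij}\rho_{ij}$, where $\rho_{ij}=\eta(U_j)-\eta(U_i)-\eta'(U_i)(U_j-U_i)$. Also

$$\dot\rho_{ij}=\{\eta'(U_j)-\eta'(U_i)\}(v_j-v_i)+\{\eta'(U_j)-\eta'(U_i)-\eta''(U_i)(U_j-U_i)\}v_i.$$

For $|d_{ij}|\le1$ we therefore have $|\rho_{ij}|\lesssim h^2$ and $|\dot\rho_{ij}|\lesssim h|v_j-v_i|+h^2|v_i|$. The product rule finishes the proof. ∎

A partial derivative $\partial$ in $\alpha$ corresponds to taking $v_i$ to be a coordinate of $Z_i$. This $v$ is bounded, so $D\lesssim P/h$ and $|\partial B|\lesssim(P+P^2)/h$. On $\mathcal E$, the functions $B$ and $A^Tb$ are thus Lipschitz on $\mathcal B_{r_0}$, and for almost every $\alpha$,

$$|\partial B_{ij}|\lesssim\frac{1\{|U_i-U_j|\le2h\}}{nh^2},\qquad|\partial(A^Tb)_i|\lesssim h. \tag{A.1}$$

#### A maximal inequality

Fix $k=p+1$, and let $\|\cdot\|_k$ be the $L^k$ norm for the uniform probability measure on $\mathcal B_r$. Morrey's inequality (Evans and Gariepy, 1992, Section 4.5.3) states that every Lipschitz function $f$ satisfies

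$$\operatorname{osc}_rf\le C_p\,r\,\|\nabla f\|_k. \tag{A.2}$$

**Lemma 3.** *Let $a_i$ and $a_{ij}$ be nonrandom functions on $\mathcal B_r$ with Lipschitz constants $L_i$ and $L_{ij}$. Then*

$$E\operatorname{osc}_r\sum_i\varepsilon_ia_i\lesssim r\Big(\sum_iL_i^2\Big)^{1/2},\qquad E\operatorname{osc}_r\sum_{i\ne j}\varepsilon_i\varepsilon_ja_{ij}\lesssim r\Big(\sum_{i\ne j}L_{ij}^2\Big)^{1/2}.$$

*Proof.* By Hölder's inequality, the second derivative of $\tau\mapsto\|x+\tau y\|_k^2$ is at most $2(k-1)\|y\|_k^2$. Apply Taylor's formula successively to $L^k$-valued martingale differences $y_j$. The linear terms have mean zero, which leaves the known inequality (see Pinelis, 1994)

$$E\Big\|\sum_jy_j\Big\|_k^2\le(k-1)\sum_jE\|y_j\|_k^2.$$

Apply it to $\sum_i\varepsilon_i\,\partial a_i$. Apply it also to $\sum_j\varepsilon_j\sum_{i<j}\varepsilon_i\,\partial(a_{ij}+a_{ji})$, first to the outer sum and then to the inner one. Now use (A.2). ∎

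#### The quadratic approximation

Let $\mathbf V_\alpha$ be the matrix with $i$th row

$$\Big(Z_i^T\int_0^1\eta'\big[Z_i^T\{\alpha_n+\tau(\alpha-\alpha_n)\}\big]\,d\tau,\ \ X_i^T\Big).$$

The vector with entries $Y_i-X_i^T\beta$ equals $\eta(U)+\varepsilon-\mathbf V_\alpha(\zeta-\zeta_n)$, where $\varepsilon$ now denotes the vector of errors. With $\theta=\sqrt n(\zeta-\zeta_n)$, this gives the exact identity

$$Q(\zeta)=F(\alpha)-2\theta^TT(\alpha)+\theta^TH(\alpha)\theta, \tag{A.3}$$

where

$$F=\|A\varepsilon+b\|^2,\qquad T=n^{-1/2}(A\mathbf V_\alpha)^T(A\varepsilon+b),\qquad H=n^{-1}(A\mathbf V_\alpha)^TA\mathbf V_\alpha.$$

**Lemma 4.** *Let $\hat\alpha$ be any random sequence tending to $\alpha_*$ in probability, and put $N=1+\sqrt n\|\hat\alpha-\alpha_*\|$. Then*

$$H(\hat\alpha)=\Omega+o_p(1),\qquad T(\hat\alpha)=G_n+o_p(N),\qquad F(\hat\alpha)=F(\alpha_*)+o_p(N^2).$$

*Proof.* **Step 1: the matrix $H$.** Since $|S|\lesssim P$ and $\eta'$ is Lipschitz, the $i$th row of $A\mathbf V_\alpha$ is

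$$\Big(\eta'(U_i)\Big\{Z_i-\sum_jS_{ij}Z_j\Big\}^T,\ \Big\{X_i-\sum_jS_{ij}X_j\Big\}^T\Big)+O(h+\|\alpha-\alpha_n\|).$$

By Lemma 1 and the continuity of $g$, at $\hat\alpha$ this is $W_i^T+o_p(1)$, uniformly in $i$. The law of large numbers gives the first assertion.

**Step 2: the vector $T$ at $\alpha_*$.** Work on $\mathcal E_{\alpha_*}$, and let $\mathbf W$ have rows $W_i^T$. Given $\Lambda_1,\dots,\Lambda_n$, these rows are independent and centered. Each row and column of $S$ has squared norm $O\{1/(nh)\}$, so

$$\|S\mathbf W\|+\|S^T\mathbf W\|=O_p(h^{-1/2}).$$

The rows of $\mathbf V_{\alpha_*}-\mathbf W$ are $E(V_i\mid\Lambda_i)^T+O(n^{-1/2})$. This conditional mean has a bounded second derivative, so $A$ reduces it to $O(h^2)$, just as it does $\eta$. Hence $\Psi=A\mathbf V_{\alpha_*}-\mathbf W$ has norm $O_p(\sqrt nh^2+h^{-1/2})$. Now

$$\sqrt n\{T(\alpha_*)-G_n\}=(A^T\Psi-S^T\mathbf W)^T\varepsilon+\mathbf W^Tb+\Psi^Tb.$$

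The first two terms are $O_p(\sqrt nh^2+h^{-1/2})$, by their variances given the covariates and given the $\Lambda_i$, respectively. The third is $O_p(nh^4+\sqrt nh^{3/2})$ by Cauchy–Schwarz. Thus (C4) gives $T(\alpha_*)=G_n+o_p(1)$.

**Step 3: oscillation of $T$ and of the centered part of $F$.** Write $F=\|\varepsilon\|^2+F_1+\Phi$, where

$$F_1=2\varepsilon^TA^Tb+\sum_{i\ne j}B_{ij}\varepsilon_i\varepsilon_j,\qquad\Phi=\|b\|^2+\sum_jB_{jj}\varepsilon_j^2.$$

Let $n^{-1/2}\le r\le r_0$ and $\gamma_n=h+(nh^3)^{-1/2}$. Work on $\mathcal E$, and let $E_\varepsilon$ denote expectation given the covariates.

The function $B_{ij}$ vanishes on $\mathcal B_r$ unless $|\Lambda_i-\Lambda_j|\lesssim h+r$. There are $O\{n^2(h+r)\}$ such pairs, since an interval of length $h$ contains at most $C_0nh$ of the $\Lambda_j$. Lemma 3 and (A.1) give

$$E_\varepsilon\operatorname{osc}_rF_1\lesssim r\sqrt nh+r(h+r)^{1/2}h^{-2}\lesssim\gamma_n(\sqrt nr)^{3/2}. \tag{A.4}$$

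Next, $\sqrt nT=\mathbf V_\alpha^T(I+B)\varepsilon+\mathbf V_\alpha^TA^Tb$. The entries of $\partial\mathbf V_\alpha$ are bounded, and $\|\mathbf V_\alpha\|\lesssim\sqrt nJ$, where $J^2=1+n^{-1}\sum_i\|X_i\|^2=O_p(1)$. By (A.1), each row of $\partial B$ has norm $O\{(nh^3)^{-1/2}\}$. So the coefficient of $\varepsilon_i$ in the first term has Lipschitz constant $O(Jh^{-3/2})$, and the second term has Lipschitz constant $O(Jnh)$. Lemma 3 gives

$$E_\varepsilon\operatorname{osc}_rT\lesssim J\gamma_n\sqrt nr. \tag{A.5}$$

**Step 4: oscillation of $\Phi$.** Fix $\alpha$ and the errors, work on $\mathcal E_\alpha$, and regard $\Phi$ as a function of $U$. We have $B_{jj}=\sum_iS_{ij}^2-2S_{jj}$, and $D_{jj}=(nh)^{-1}\sum_i\Gamma_{ij}$ by the symmetry of $\Gamma$. Lemma 2 therefore yields $|\dot B_{jj}|\lesssim(nh)^{-1}\sum_iD_{ij}$, and then

$$|\dot\Phi|\lesssim\sum_j\lambda_j\omega_j,\qquad\text{where }\lambda_j=h^4+\frac{\varepsilon_j^2}{nh},\quad\omega_j=|v_j|+\sum_iD_{ij}.$$

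This bound has two consequences.

- If $v_i=m(U_i)$ for a bounded Lipschitz function $m$, then $D\lesssim P$, and so $|\dot\Phi|\lesssim\sum_j\lambda_j$.
- For arbitrary $v$, we have $\omega\lesssim h^{-1}(I+P)^2|v|$. Hence $\|\omega\|\lesssim\|v\|/h$ and $\|\nabla_U\Phi\|\lesssim\|\lambda\|/h$.

Take $m(u)=E(Z\mid Z^T\alpha=u)$ and split the gradient as

$$\nabla_\alpha\Phi=\sum_im(U_i)\frac{\partial\Phi}{\partial U_i}+\sum_i\{Z_i-m(U_i)\}\frac{\partial\Phi}{\partial U_i}.$$

The first sum is $O(\sum_j\lambda_j)$. Given $U$ and $\varepsilon$, the vectors $Z_i-m(U_i)$ are independent, centered and bounded. By Hoeffding's inequality, the second sum has conditional $k$th moment $O(\|\nabla_U\Phi\|^k)$. Thus, uniformly in $\alpha$,

$$E\big(1_{\mathcal E_\alpha}\|\nabla_\alpha\Phi\|^k\mid\varepsilon\big)\lesssim\kappa_n^k,\qquad\kappa_n=\sum_j\lambda_j+\|\lambda\|/h.$$

Integrate over $\mathcal B_r$, and use $\mathcal E\subset\mathcal E_\alpha$ and (A.2). This gives

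$$E(1_{\mathcal E}\operatorname{osc}_r\Phi\mid\varepsilon)\lesssim\kappa_nr. \tag{A.6}$$

Since $(\sum_j\varepsilon_j^4)^{1/2}\le(\sum_j|\varepsilon_j|^3)^{2/3}=O_p(n^{2/3})$, condition (C4) shows that

$$\kappa_n=O_p\big(nh^4+h^{-1}+\sqrt nh^3+n^{-1/3}h^{-2}\big)=o_p(\sqrt n).$$

**Step 5: summation over radii.** Let $r$ range over the $O(\log n)$ numbers $2^{-j}r_0$, $j\ge0$, that are at least $n^{-1/2}$. If $\hat\alpha\in\mathcal B_{r_0}$, then $\hat\alpha\in\mathcal B_r$ for one such $r$ with $\sqrt nr\le2N$. Consequently,

$$\frac{|F(\hat\alpha)-F(\alpha_*)|}{4N^2}\le\sum_r\frac{\operatorname{osc}_rF}{nr^2},\qquad\frac{\|T(\hat\alpha)-T(\alpha_*)\|}{2N}\le\sum_r\frac{\operatorname{osc}_rT}{\sqrt nr}.$$

By (A.4)–(A.6) and the conditional Markov inequality, the two sums are $O_p(\gamma_n+\kappa_n/\sqrt n)$ and $O_p(\gamma_n\log n)$. Both are $o_p(1)$. ∎

#### Completion of the proof

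*Consistency.* On $\mathcal E$ the function $Q$ is continuous on $\Theta$, so the minimizers exist. The vector with entries $Y_i-Y_{*i}$ has norm $O_p(1)$, and $A$ has bounded operator norm. Hence, by Lemma 1, $Q(\zeta)/n$ differs by $o_p(1)$, uniformly on $\Theta$, from

$$n^{-1}\sum_i\big[(1,0,-\beta^T)\{\xi_i-g(\alpha,Z_i^T\alpha)\}\big]^2.$$

The summands are continuous in $\zeta$ and have an integrable envelope. By the uniform law of large numbers (Jennrich, 1969), this average converges uniformly to the continuous function $E\operatorname{Var}(Y_*-X^T\beta\mid Z^T\alpha)$. By (C7) its only minimizer is $\zeta_*$, which belongs to every submodel. Compactness gives $\Pi^T\hat\zeta_s\to\zeta_*$ in probability.

*Projection.* Write $|x|_\Omega^2=x^T\Omega x$. Both $G_n$ and $\delta$ are orthogonal to $\nu$, so $\Delta_n\perp\nu$ and $\Omega\Delta_n=G_n+\Omega\delta$. Let $\zeta$ be any random sequence in $\Theta$ tending to $\zeta_*$ in probability, and put $t=\sqrt n(\zeta-\zeta_*)$. Substituting $\theta=t-\delta+o(1)$ and Lemma 4 into (A.3) gives

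$$Q(\zeta)=c_n+|t-\Delta_n|_\Omega^2+o_p(1+\|t\|^2), \tag{A.7}$$

where $c_n=F(\alpha_*)-G_n^T\Omega^-G_n$ does not depend on the sequence.

Let $\mathcal L_s=\operatorname{range}(\Pi^T)\cap\nu^\perp$. Since $\Pi^T\Pi\nu=\nu$, the null space of $\Pi\Omega\Pi^T$ is spanned by $\Pi\nu$, and $\Pi\Omega x\perp\Pi\nu$ for every $x$. It follows that $R_s\Omega x\in\mathcal L_s$ and $\Pi\Omega(R_s\Omega x-x)=0$. In other words, $R_s\Omega$ is the $\Omega$-orthogonal projection onto $\mathcal L_s$. Put

$$t_s=R_s\Omega\Delta_n=O_p(1),\qquad\hat t=\sqrt n(\Pi^T\hat\zeta_s-\zeta_*).$$

Compare the estimator with the point $\zeta_*+t_s/\sqrt n$, after normalizing the $\alpha$-part of that point. Because $t_s\perp\nu$, the normalization moves it by only $O_p(1/n)$. The normalized point lies in the submodel's parameter set with probability tending to one. Minimality, (A.7) and Pythagoras' theorem give

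$$|\hat t-t_s|_\Omega^2=|\hat t-\Delta_n|_\Omega^2-|t_s-\Delta_n|_\Omega^2\le o_p(1+\|\hat t\|^2).$$

Every unit vector $\alpha$ satisfies $\alpha_*^T(\alpha-\alpha_*)=-\|\alpha-\alpha_*\|^2/2$. Consistency therefore gives $\nu^T(\hat t-t_s)=\nu^T\hat t=o_p(\|\hat t\|)$. Since $\Omega+\nu\nu^T$ is positive definite, $\|\hat t-t_s\|=o_p(1+\|\hat t\|)$. As $t_s=O_p(1)$, we conclude that

$$\hat t=R_s\Omega\Delta_n+o_p(1)=R_s(G_n+\Omega\delta)+o_p(1). \tag{A.8}$$

Multiplication by $\Pi$ gives the expansion in Theorem 1. The central limit theorem for $G_n$ gives the joint limit. ∎

### A.3 Proof of Theorem 2

Differentiability of $\mu$ gives $\sqrt n(\hat\mu_s-\mu_0)=\mu_\zeta^T(\hat t-\delta)+o_p(1)$. Substitute (A.8). ∎

### A.4 Proof of Theorem 3

Let $\Delta_n^u$ be $\Delta_n$ with its certain coordinates replaced by zeros. For the full model, (A.8) reads $\hat t=\Delta_n+o_p(1)$, so $\hat\delta=\Delta_n^u+o_p(1)$. The vector $\Delta_n-\Delta_n^u$ is supported on the certain coordinates and is orthogonal to $\nu$. It therefore lies in every $\mathcal L_s$ and is fixed by $R_s\Omega$. Hence

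$$R_s\Omega\Delta_n-\delta=\Omega^-G_n+(R_s\Omega-I)\Delta_n=\Omega^-G_n+(R_s\Omega-I)\hat\delta+o_p(1).$$

Multiply by $w(s)\mu_\zeta^T$, sum over the finitely many submodels, and use Theorem 2. ∎
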